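\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\bc{{\bf c}}
\def\bp{{\bf p}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\RR{\mathbb{R}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cK{{\cal K}}
\def\cM{{\cal M}}
\def\LOW{\mathit{LOW}}
\def\HIGH{\mathit{HIGH}}

\title{Submodular Maximization with a Known Objective\\ and an Unknown Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds derived from Vondr\'ak's {\em symmetry gap} hide the optimum in the
objective function and use a constraint that is easy to learn. We study the opposite
situation: the objective is known in full, computation is free, and only queries to the
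matroid are counted. We show that there is a single monotone submodular function for
which beating $1-1/e$ takes exponentially many rank queries. For nonmonotone functions
the same holds with $\frac12$, and over matroid bases no constant factor is possible.

These bounds come from a general theorem about a variant of the symmetry gap, in which
only elements with nonnegative marginal values are symmetrized. When the unknown matroid
is confined to such elements, we prove that this gap is exactly the approximation
threshold. For independence constraints it equals $\frac12$, whereas on the same class
a value oracle does not allow more than $\frac{8}{17}$.
Finally, we show that the symmetry gap theorem is true for every invariant constraint,
which is the form that was withdrawn in an erratum.
\end{abstract}

\section{Introduction}

A function $f:2^X\to\RR_+$ is {\em submodular} if the marginal value
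$f_S(j)=f(S+j)-f(S)$ of an element $j \notin S$ can only drop as $S$ grows. Its
{\em multilinear extension} $F(\bx)$ is the expected value of $f$ on a random set that
contains each $j$ independently with probability $x_j$.

The approximability of submodular maximization over a matroid is well understood when
$f$ is given by a value oracle. For monotone functions the optimal factor is $1-1/e$
\cite{NW78,CCPV11}. For nonmonotone functions it is a constant characterized in
\cite{CGLSZ26}, which lies between $0.464$ \cite{AD26} and $0.471$ \cite{FK26,AL26}.
If the solution has to be a base, there is no constant factor \cite{V13}.
The negative results are explained by the symmetry gap of Vondr\'ak \cite{V13} and its
descendants. One takes a small symmetric instance and compares its optimum with its best
symmetric fractional solution. The ratio then becomes a lower bound for large instances.

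\medskip
\noindent{\bf The two oracles.}
An algorithm in this model consults two oracles, one for the objective and one for the
constraint. The conference version of \cite{V13} overlooked the second one. The journal
version contains an erratum, which adds a hypothesis (``strong symmetry'') under which
the constraint oracle carries no information. Accordingly, the hard instances have uniform
or partition matroids, and someone who knows $f$ can solve them by brute force.

This suggests a question. {\em Suppose that $f$ is known completely, and we pay only for
queries to the matroid. Are the thresholds of \cite{V13} still there?}
There is reason to expect otherwise. The optimum can no longer be hidden by perturbing
$f$, and polynomially many queries suffice to optimize any linear function over the
matroid exactly.

\subsection{Our results}

We prove that the matroid alone can hide the optimum. Except in
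Theorem~\ref{thm:erratum}, algorithms are randomized, know $f$, and have unlimited
computing time. They always return a feasible set, and the approximation factor refers to
its expected value. Our lower bounds allow rank queries, while our algorithm needs only
independence queries.

\paragraph{Concrete results}
The hard instances have the following form, for which we also have an algorithm.

\begin{definition}
A {\em split pair} $(f,\cF)$ consists of a nonnegative submodular function $f$ on a
disjoint union $A\cup B$ which is nondecreasing on $A$ (that is, $f_S(a)\ge0$ for all $S$
and $a\in A$), and a nonempty family $\cF\subseteq 2^B$. A {\em split instance} consists
of a known split pair and a matroid $\cM$ on $A$ given by an oracle. A set $S$ is feasible
if $S\cap A$ is independent in $\cM$ and $S\cap B\in\cF$.
\end{definition}

\begin{theorem}
\label{thm:indep}
For every $\epsilon>0$ and infinitely many $n$, there is a monotone submodular function
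$f \ge 0$ on $n$ elements such that maximizing $f$ within a factor of $1-1/e+\epsilon$
over the independent sets of an unknown matroid requires $e^{\Omega(n)}$ rank queries.
For a suitable nonmonotone $f \ge 0$, the same holds for the factor $\frac12+\epsilon$,
even on split instances with $\cF=2^B$.

Conversely, polynomially many independence queries give a
$(\frac12-\epsilon)$-approximation for every split instance with $\emptyset\in\cF$.
\end{theorem}

So for monotone functions, knowing the objective does not improve the factor. For
nonmonotone split instances it does. Indeed, the $\frac8{17}$-hardness of Feldman and
Kuhnle \cite{FK26} in the value oracle model comes from a split instance with $\cF=2^B$.
Its refinements are again split, since the proof of monotonicity in
\cite[Lemma 3.2]{V13} works one coordinate at a time. If the unknown matroid may constrain
all elements of a nonmonotone function, we only know that the threshold lies between the
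value oracle constant and $\frac12$.

A matroid has {\em fractional base packing number} at least $\nu$ if there is a random
base that contains each element with probability at most $1/\nu$.

\begin{theorem}
\label{thm:bases}
For every $\nu\in(1,2]$, $\epsilon>0$ and infinitely many $n$, there is a submodular
function $f \ge 0$ on $n$ elements such that maximizing $f$ within a factor of
$1-e^{-(1-1/\nu)}+\epsilon$ over the bases of an unknown matroid of fractional base
packing number at least $\nu$ requires $e^{\Omega(n)}$ rank queries. In particular,
subexponentially many queries give no constant factor over the bases of general matroids.

The hard instances are split, and $\cF$ is the family of bases of a matroid of packing
number at least $\nu$. For all such instances, polynomially many independence queries give
a $(\frac{\nu-1}{2\nu-1}-\epsilon)$-approximation.
\end{theorem}

The ratio of these two factors tends to $1$ as $\nu\to1$.

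\medskip
\noindent{\bf Hardness from the partial gap.}
Both theorems are consequences of a general statement about the following quantity.

\begin{definition}[Partial gap]
Let $(f,\cF)$ be a split pair. Consider random sets $C\subseteq A\cup B$ with
$C\cap B\in\cF$ and $\E[f(C)]>0$, and write $\bp=\E[\one_{C\cap A}]\in[0,1]^A$.
The partial gap of $(f,\cF)$ is
$$\gamma(f,\cF)=\inf_C\ \frac{\max_{Y\in\cF}F(\bp,\one_Y)}{\E[f(C)]}.$$
\end{definition}

Typically $C=\sigma(S^*)$ for an optimal solution $S^*$ and a random symmetry $\sigma$.
Then the numerator refers to solutions that are symmetrized on $A$ but may break the
symmetry on $B$. For $B=\emptyset$, this is the correlation gap \cite{CCPV07,ADSY10}.
We denote by $\cF^k$ the direct sum of $k$ copies of $\cF$, on the ground set
$[k]\times B$.

\begin{theorem}
\label{thm:general}
Let $(f,\cF)$ be a split pair with partial gap $\gamma$, and let $\epsilon>0$. For every
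large $k$ there is a split pair $(\tilde f,\cF^k)$ on $U\cup([k]\times B)$, with
$|U|=O(k)$, such that a $(\gamma+\epsilon)$-approximation for this pair and an unknown
matroid on $U$ requires $e^{\Omega(k)}$ rank queries. This holds even if the matroid is
promised to have two disjoint bases.
\end{theorem}

\begin{theorem}
\label{thm:alg}
There is a $(1-\epsilon)\gamma(f,\cF)$-approximation for all split instances that makes
$\mathrm{poly}(|A|,\log\frac1\epsilon)$ independence queries.
\end{theorem}

\begin{corollary}
Let $\cK$ be a class of set systems closed under direct sums, and let $\gamma(\cK)$ be the
infimum of $\gamma(f,\cF)$ over split pairs with $\cF\in\cK$. For split instances with
$\cF\in\cK$ and any $\epsilon>0$, the factor $\gamma(\cK)-\epsilon$ is achievable with
polynomially many queries, and $\gamma(\cK)+\epsilon$ requires exponentially many.
\end{corollary}

\noindent{\bf The erratum revisited.}
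The erratum in \cite{V13} was prompted by the opposite concern, that the constraint
oracle might help an algorithm. It states that the symmetry gap theorem does not hold for
constraints that are merely invariant. The objection to the proof is valid, but the
statement turns out to be true. (The terms are recalled in Section~\ref{sec:erratum}.)

\begin{theorem}
\label{thm:erratum}
Let $\max\{f(S):S\in\cF\}$ be an instance of nonnegative (optionally monotone) submodular
maximization in which $f$ and $\cF$ are invariant under a group $\cG$, with symmetry gap
$\gamma$. For every $\epsilon>0$, a $(\gamma+\epsilon)$-approximation for nonnegative
(optionally monotone) submodular functions over refinements of $\cF$ requires
exponentially many value queries, even if the constraint is known.
\end{theorem}

\noindent{\bf Related work.}
Exponential lower bounds on independence queries are classical for exact problems such as
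matroid parity \cite{JK82}. Our matroids are those of Balcan and Harvey \cite{BH11}. They
were recently used to hide a secret from an independence oracle in the approximation of
matroid $k$-parity and $k$-matroid intersection \cite[Section 11]{SP26}, which is the
closest result that we know in our model. Monotone submodular functions with exponentially
many peaks were introduced by Dobzinski and Vondr\'ak \cite{DV13}, who derived a
communication lower bound of $1-\frac1{2e}$ for combinatorial auctions. They keep the
regions influenced by different peaks disjoint, at the cost of part of the gap. Our main
technical contribution is a construction in which these regions overlap, the whole partial
gap is preserved, and the function need not be monotone.

Feldman and Kuhnle \cite[Section 4.1]{FK26} observed that invariance suffices for a
different class of constraints, which they call parallel refinements.
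Theorem~\ref{thm:erratum} treats the refinements of \cite{V13}, using the same planted
solution.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:appl} derives the lower bounds in Theorems~\ref{thm:indep}
and~\ref{thm:bases} from Theorem~\ref{thm:general}, which is proved in
Section~\ref{sec:proof}. Section~\ref{sec:alg} contains the algorithmic results, and
Section~\ref{sec:erratum} proves Theorem~\ref{thm:erratum}.

\section{From the partial gap to inapproximability: applications}
\label{sec:appl}

\noindent{\bf Monotone objectives.}
Take $A=[\ell]$, $B=\emptyset$ and $f(S)=\min\{|S|,1\}$, as in \cite{V13}, and let $C$ be
a uniformly random singleton. The partial gap is at most $1-(1-1/\ell)^\ell$, which tends
to $1-1/e$. Since $B$ is empty, the function $\tilde f$ of Theorem~\ref{thm:general} is
monotone.

\medskip
\noindent{\bf Nonmonotone objectives.}
We add a linear term to the directed cut instance of \cite{V13}. Let
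$A=\{a_1,\dots,a_\ell\}$, $B=\{b_1,\dots,b_\ell\}$, $\cF=2^B$ and
$$f(S)=|\{i: a_i\in S,\ b_i\notin S\}|+\tfrac1\ell|S\cap B|.$$
Let $C=\{a_i\}\cup(B-b_i)$ for a uniformly random $i$. Then $f(C)=2-1/\ell$ and
$\bp=\frac1\ell\one$, while $F(\bp,\one_Y)=1$ for every $Y$. So the partial gap is at most
$1/(2-1/\ell)$. The feasible sets in Theorem~\ref{thm:general} are the independent sets of
the direct sum of the unknown matroid and a free matroid. This completes the lower bounds
in Theorem~\ref{thm:indep}.

\medskip
\noindent{\bf Matroid bases.}
We use the hyperedge instance of \cite{OV11}. By increasing $\nu$ slightly if necessary,
we may assume that $\nu=\ell/r$ is rational. Let $\cF$ consist of the $r$-subsets of
$B=\{b_1,\dots,b_\ell\}$, let $A$ be the union of disjoint sets $A_1,\dots,A_\ell$ of
size $N$, and let
$$f(S)=|\{i: S\cap A_i\ne\emptyset,\ b_i\notin S\}|.$$
To sample $C$, pick a uniformly random member of $\cF$ and add a uniformly random element
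of $A_i$ for each missing $b_i$. Then $f(C)=\ell-r$, and for every $Y\in\cF$,
$$\frac{F(\bp,\one_Y)}{\ell-r}=1-\Big(1-\frac{1-1/\nu}{N}\Big)^N
\ \longrightarrow\ 1-e^{-(1-1/\nu)}\qquad(N\to\infty).$$
The direct sum of a matroid with two disjoint bases and $k$ uniform matroids with bases
$\cF$ has packing number at least $\nu$. As $\tilde f$ is nondecreasing on $U$, insisting
on a base does not change the optimum. This gives the lower bound in
Theorem~\ref{thm:bases}.

\section{From the partial gap to inapproximability: proof}
\label{sec:proof}

\paragraph{The roadmap}
The function $\tilde f$ has exponentially many good solutions. Their parts in $U$ are
nearly disjoint sets, which we call {\em peaks}. A set that has small intersection with
every peak is worth no more than a solution symmetrized on $A$. The matroid gives small
rank to all peaks but one, and a rank query can inspect only a constant number of peaks.
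The difficulty is to keep $\tilde f$ submodular when several peaks influence the same set.

Fix a random set $C$ whose ratio is as close to $\gamma$ as we wish, and put
$$\HIGH=\E[f(C)],\qquad \LOW=\max_{Y\in\cF}F(\bp,\one_Y),\qquad \tilde B=[k]\times B.$$
We choose parameters in the following order: $\epsilon\in(0,\frac12)$, then $\delta$ small
enough, then $\eta$ small enough, and finally $k$ large enough. In this section, constants
in $O(\cdot)$ depend only on $f$ and $C$. Those in $O_\epsilon(\cdot)$ may also depend on
$\epsilon$, and those in $O_\delta(\cdot)$ on both $\epsilon$ and $\delta$. None of them
depends on $\eta$, $k$ or the number of peaks.

On $\RR^{[k]\times A}$ we use the maximum norm $\|\cdot\|$ and the inner product
$\langle\zeta,\zeta'\rangle=\frac1k\sum_{i,a}\zeta_{i,a}\zeta'_{i,a}$. We regard $\bp$ as
a vector in this space by repeating it $k$ times.

\begin{lemma}
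\label{lem:peaks}
Let $q=\lceil2/\eta\rceil$ and $U=[k]\times[q]$. For some $m=e^{\Omega(k)}$, with a rate
depending on $\eta$, there are $k$-element sets $P_1,\dots,P_m\subseteq U$ and sets
$C_{j,i}$ ($j\in[m]$, $i\in[k]$) in the support of $C$ with the following properties.
Write $\bc_j=(\one_{C_{j,i}\cap A})_{i\in[k]}$ and $\Delta_j=\bc_j-\bp$. Then for all
$j\neq j'$:
\begin{enumerate}
\item $P_j$ has at most $\eta k$ elements in each of $P_{j'}$, $[k]\times\{1\}$ and
$[k]\times\{2\}$.
\item $|\langle\Delta_j,\Delta_{j'}\rangle|\le\eta$.
\item $\frac1k\sum_i f(C_{j,i})\ge\HIGH-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the $P_j$ be graphs of independent uniformly random functions $[k]\to[q]$, and let
the $C_{j,i}$ be independent copies of $C$. A condition can fail only if an average of $k$
independent bounded variables deviates from its mean by $\eta/2$. By Hoeffding's
inequality this has probability $e^{-\Omega(k)}$, and there are $O(m^2)$ conditions.
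\end{proof}

Let $Y_j=\bigcup_i\{i\}\times(C_{j,i}\cap B)$, which is a member of $\cF^k$.

\begin{lemma}
\label{lem:objective}
There is a nonnegative submodular function $\tilde f$ on $U\cup\tilde B$, nondecreasing
on $U$, such that:
\begin{enumerate}
\item $\tilde f(P_j\cup Y_j)\ge\HIGH-O(\epsilon)$ for every $j$.
\item If $Y\in\cF^k$, $T\subseteq U$, $|T|\le k$ and $|T\cap P_j|\le\delta k$ for every
$j$, then $\tilde f(T\cup Y)\le\LOW+O(\epsilon)$.
\end{enumerate}
\end{lemma}

Most of our work goes into this lemma, and we first show how it is used. The next lemma
is a version of the construction in \cite{BH11}. We include a proof for our parameters.

\begin{lemma}
\label{lem:matroid}
Let $k_0=\lfloor\delta k\rfloor$, $N_0=\lceil4/\delta\rceil$, and
$\psi(T,J)=|T\cup\bigcup_{j\in J}P_j|-(k-k_0)|J|$. For every $Z\subseteq[m]$,
$$r_Z(T)=\min\Big\{k,\ \min_{J\subseteq Z,\ |J|\le N_0}\psi(T,J)\Big\}$$
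is the rank function of a matroid of rank $k$ on $U$ with two disjoint bases. The set
$P_j$ has rank at most $\delta k$ if $j\in Z$, and is a base otherwise.
\end{lemma}

\begin{proof}
For $|J|\le2N_0$ we have
$\psi(T,J)\ge\psi(\emptyset,J)\ge k_0|J|-\binom{|J|}2\eta k\ge k_0|J|/2$. This is at least
$k$ when $|J|\ge N_0$. Hence $r_Z(\emptyset)=0$, and $r_Z(T)\le\psi(T,J)$ for all
$J\subseteq Z$ with $|J|\le2N_0$. Adding an element to $T$ raises $r_Z$ by $0$ or $1$.

Consider two sets $T_1,T_2$. If one of them has value $k$, the submodular inequality
follows from monotonicity. Otherwise let $J_1,J_2$ attain the two minima. As a function
of the pair $(T,J)$, $\psi$ is a coverage function minus a linear function. Therefore
$$r_Z(T_1)+r_Z(T_2)\ge\psi(T_1\cup T_2,J_1\cup J_2)+\psi(T_1\cap T_2,J_1\cap J_2)
\ge r_Z(T_1\cup T_2)+r_Z(T_1\cap T_2).$$

For $j\in Z$ we have $r_Z(P_j)\le\psi(P_j,\{j\})=k_0$. If a $k$-element set $P$ has at
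most $\eta k$ elements in each $P_j$, $j\in Z$, then
$\psi(P,J)\ge\psi(\emptyset,J)+k-|J|\eta k\ge k$ for every admissible $J$, so $P$ is a
base. This applies to $P_j$ for $j\notin Z$, and to $[k]\times\{1\}$ and $[k]\times\{2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cM_0$ be the matroid with $Z=[m]$, and let $\cM_j$ be the one with $Z=[m]-j$. By
Lemmas~\ref{lem:objective} and~\ref{lem:matroid}, every feasible set for $\cM_0$ has value
at most $\LOW+O(\epsilon)$, and the optimum for $\cM_j$ is at least $\HIGH-O(\epsilon)$.

A set $T$ has the same rank in $\cM_0$ and $\cM_j$ for all but at most $N_0$ indices $j$.
Indeed, if its rank in $\cM_0$ is $k$, then it is $k$ in every $\cM_j$. Otherwise, fix a
minimizing set $J$; the rank is unchanged for $j\notin J$.

Consider an algorithm that makes at most $N$ queries. For each choice of its random bits,
its runs on $\cM_0$ and $\cM_j$ coincide for all but $NN_0$ indices $j$. So for some $j$
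they coincide with probability at least $1-NN_0/m$, and in that event the output is
feasible for $\cM_0$. The approximation factor on $\cM_j$ is therefore at most
$$\frac{\LOW+O(\epsilon)}{\HIGH-O(\epsilon)}+\frac{NN_0}{m}.$$
Since $m=e^{\Omega(k)}$, the theorem follows after rescaling $\epsilon$.
\end{proof}

\paragraph{Hardness for communication protocols}
The proof of Lemma~\ref{lem:objective} applies to any subfamily $W\subseteq[m]$ of the
peaks. Give the resulting function to one player and the matroid $r_Z$ to another. The
optimum is low if $W\subseteq Z$ and high otherwise. Hence estimating it within
$\gamma+\epsilon$ decides set disjointness on $m$ elements, which takes
$\Omega(m)=e^{\Omega(k)}$ bits of randomized communication \cite{KS92}.

\paragraph{Construction}
We turn to Lemma~\ref{lem:objective}. Put $L=\lceil2/\epsilon\rceil$ and
$\beta=\epsilon/L$; we may assume $q\ge2L$. For $\bx\in[0,1]^{U\cup\tilde B}$, let
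$\by=(\by_1,\dots,\by_k)$ denote its part on $\tilde B$, and define
$$s=\frac1k\sum_{u\in U}x_u,\qquad z_j=\frac1k\sum_{u\in P_j}x_u.$$
We first build a smooth function on the region $\mathcal R=\{\bx:s\le2L\}$. Larger sets
are treated at the very end.

Let $g:\RR\to\RR$ be smooth, nondecreasing, constant on $(-\infty,-1]$ and concave on
$[0,\infty)$, with $g(t)=t$ on $[0,1-\epsilon]$ and $g(t)=1$ for $t\ge2$. Applying $g$ to
each coordinate, define for $\zeta=(\zeta_1,\dots,\zeta_k)\in\RR^{[k]\times A}$
$$\varphi(\zeta_i,\by_i)=F(g(\zeta_i),\by_i),\qquad
\Phi(\zeta,\by)=\frac1k\sum_i\varphi(\zeta_i,\by_i).$$
The derivatives of $\varphi$ up to order three are $O_\epsilon(1)$. Where $\zeta_i\ge0$,
we have $\varphi\ge0$ and $\partial_a\varphi\ge0$ for $a\in A$, and all second partial
derivatives of $\varphi$ are nonpositive. Let $\nabla$ be the vector with coordinates
$\partial_a\varphi(\zeta_i,\by_i)$. The derivatives of $\Phi$ in the directions
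$\tau=\bp+\epsilon\one$ and $\Delta_j$ are
$$\mu=\langle\nabla,\tau\rangle,\qquad w_j=\langle\nabla,\Delta_j\rangle.$$

The plan is that an element of $U$ normally moves $\zeta$ in the symmetric direction
$\tau$. Once $z_j$ exceeds about $\delta$, the elements of $P_j$ move it in the direction
$\tau+\Delta_j$ instead. This switch changes their marginal value by $w_j/k$, which
violates submodularity if $w_j>0$. So we charge about $\beta/k$ per element for the new
direction, and a peak with $w_j>\beta$ uses the new direction from the start. This is
affordable because the number of such peaks does not depend on $\delta$.

\begin{lemma}
\label{lem:few}
\begin{enumerate}
\item For any $\zeta$ and $\by$, at most $M=O_\epsilon(1)$ indices satisfy
$w_j\ge\beta/2$.
\item For $\bx\in\mathcal R$, at most $O_\delta(1)$ indices satisfy $z_j\ge\delta/2$, and
$\sum_j(z_j-\delta)_+\le s$.
\end{enumerate}
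\end{lemma}

\begin{proof}
Suppose that $w_j\ge\beta/2$ for $r$ indices. Adding these inequalities and applying
Cauchy--Schwarz gives
$(r\beta/2)^2\le\langle\nabla,\nabla\rangle(r|A|+r^2\eta)$. Here
$\langle\nabla,\nabla\rangle=O_\epsilon(1)$ and $\eta$ is small, so $r=O_\epsilon(1)$.

For any $r$ indices, the Bonferroni inequality gives $\sum z_j\le s+\binom r2\eta$. Let
$r_0=\lceil(4L+2)/\delta\rceil$ and $\eta\le r_0^{-2}$. Then fewer than $r_0$ indices have
$z_j\ge\delta/2$. For the $r<r_0$ indices with $z_j>\delta$ we have
$\binom r2\eta\le r\delta$, which proves the last claim.
\end{proof}

We smooth the two thresholds by making them random. Let $\delta_j/\delta$ and
$\beta_j/\beta$, $j\in[m]$, be independent random variables with a fixed smooth density
compactly supported in $(1,2)$. Define
$$t_+(z)=\E[(z-\delta_1)_+],\qquad t_-(z)=\E[(\delta_1-z)_+],\qquad
\rho(w)=\E[(w-\beta_1)_+],$$
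$$\Gamma(z,w)=t_+(z)\,(w-\E[\beta_1])-t_-(z)\,\rho(w).$$
Then $t_+'(z)=\Pr[\delta_1\le z]$, $t_-'=t_+'-1$ and $\rho'(w)=\Pr[\beta_1\le w]$. For
$z\ge0$ we have $0\le t_-(z)\le2\delta$ and
$(z-2\delta)_+\le t_+(z)\le(z-\delta)_+$. The partial derivatives of $\Gamma$ are
\begin{align*}
\Gamma_z&=t_+'\cdot(w-\E[\beta_1])+(1-t_+')\rho, & \Gamma_w&=t_+-t_-\rho',\\
\Gamma_{zw}&=t_+'+(1-t_+')\rho'\in[0,1], & \Gamma_{ww}&=-t_-\rho''.
\end{align*}
We define $\zeta=\zeta(\bx)$ by the equation
\begin{equation}
\label{eq:fix}
\zeta=\epsilon\one+s\tau+\sum_j\Gamma_w\big(z_j,w_j(\zeta,\by)\big)\,\Delta_j.
\end{equation}
By Lemma~\ref{lem:few}, for every $\zeta$,
\begin{equation}
\label{eq:contract}
\sum_j|\Gamma_{ww}(z_j,w_j)|=O_\epsilon(\delta).
\end{equation}
So the right-hand side of (\ref{eq:fix}) is a contraction in $\zeta$ with respect to
$\|\cdot\|$. There is a unique solution, and it is smooth in $\bx$ by the implicit
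function theorem. From now on, $\Phi$, $\mu$ and $w_j$ are evaluated at this solution.
Our first candidate for the objective is
$$h_1(\bx)=\Phi+\sum_j\big(\Gamma(z_j,w_j)-w_j\Gamma_w(z_j,w_j)\big).$$

\paragraph{Analysis of the construction}
Equation (\ref{eq:fix}) can be written as
\begin{equation}
\label{eq:zeta}
\zeta=\epsilon(1+s)\one+\Big(s-\sum_jt_+(z_j)\Big)\bp+\sum_jt_+(z_j)\bc_j
-\sum_jt_-(z_j)\rho'(w_j)\Delta_j.
\end{equation}
The last sum has norm at most $2M\delta\le\epsilon$, and on $\mathcal R$ the coefficient
of $\bp$ is nonnegative. Hence
\begin{equation}
\label{eq:lower}
\zeta\ge\epsilon s\one+\sum_jt_+(z_j)\bc_j\ge0\qquad\mbox{on }\mathcal R.
\end{equation}
Since $\tau\ge0$ and $\tau+\Delta_j\ge0$, it follows that $\mu\ge0$ and $\mu+w_j\ge0$ on
$\mathcal R$.

At a point of $\mathcal R$, call peak $j$ {\em active} if $z_j\ge\delta$ or
$w_j\ge\beta$. For an inactive peak, $\Gamma$ vanishes in a neighborhood of $(z_j,w_j)$.
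Call an element {\em shared} if it lies in at least two active peaks. Elements of
$\tilde B$ are never shared. There are $O_\delta(1)$ active peaks, and hence
$O_\delta(\eta k)$ shared elements.

For $u\in U\cup\tilde B$, we write $D_u=k\,\partial/\partial x_u$. Let $\kappa_{uv}=k$ if
$u$ and $v$ lie in the same set $\{i\}\times B$, and $\kappa_{uv}=1$ otherwise. A function
$H$ is {\em tame} if on $\mathcal R$ we have $H=O_\delta(1)$, $D_uH=O_\delta(1)$ and
$D_uD_vH=O_\delta(\kappa_{uv})$ for all $u,v$.

\begin{lemma}
\label{lem:derivs}
The functions $z_j$, $\mu$ and $w_j$ are tame. At a point of $\mathcal R$ where $u$ is not
shared, each of $D_u\mu$, $D_u(\mu+w_j)$ and $D_u[\partial_b\varphi(\zeta_i,\by_i)]$,
$(i,b)\in\tilde B$, is bounded from above by $O_\epsilon(\delta)$.
\end{lemma}

\begin{proof}
The claim about $z_j$ is clear. Let $w$ stand for $\mu$ or $w_j$. It is an average of $k$
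terms, and $\by_i$ appears explicitly only in the $i$-th term. By the chain rule,
\begin{align*}
|D_uw|&=O_\epsilon(1+\|D_u\zeta\|),\\
|D_uD_vw|&=O_\epsilon\big(\|D_uD_v\zeta\|+(1+\|D_u\zeta\|)(1+\|D_v\zeta\|)
+\kappa_{uv}\big).
\end{align*}
Differentiating (\ref{eq:fix}) gives
$D_u\zeta=\tau_u+\sum_j\Gamma_{ww}\,(D_uw_j)\,\Delta_j$, where
$$\tau_u=\tau+\sum_{j:u\in P_j}\Gamma_{zw}(z_j,w_j)\Delta_j\quad(u\in U),\qquad
\tau_u=0\quad(u\in\tilde B).$$
By (\ref{eq:contract}), $\|D_u\zeta-\tau_u\|=O_\epsilon(\delta)(1+\|D_u\zeta\|)$. As
$\delta$ is small, we conclude that
\begin{equation}
\label{eq:Dzeta}
\|D_u\zeta-\tau_u\|=O_\epsilon(\delta)(1+\|\tau_u\|).
\end{equation}
Only active peaks contribute to $\tau_u$, so $\|D_u\zeta\|=O_\delta(1)$. For the same
reason, a second differentiation gives
$$\Big\|D_uD_v\zeta-\sum_j\Gamma_{ww}\,(D_uD_vw_j)\,\Delta_j\Big\|=O_\delta(1).$$
Using (\ref{eq:contract}) again, we get $\|D_uD_v\zeta\|=O_\delta(\kappa_{uv})$. Thus $w$
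is tame.

If $u$ is not shared, then $\tau_u$ is zero or a convex combination of $\tau$ and one
vector $\tau+\Delta_j$. So $0\le\tau_u\le2\cdot\one$, and by (\ref{eq:Dzeta}) each
coordinate of $D_u\zeta$ is at least $-O_\epsilon(\delta)$. Also $D_u\by\ge0$. Each of the
three quantities in the statement is a nonnegative combination of first derivatives of
$\varphi$, with total weight $O(1)$. The bound follows because the second derivatives of
$\varphi$ are nonpositive and $O_\epsilon(1)$.
\end{proof}

By (\ref{eq:fix}),
$\langle\nabla,D_v\zeta\rangle=\mu D_vs+\sum_jw_jD_v[\Gamma_w(z_j,w_j)]$. When we
differentiate $h_1$, the last sum cancels, and we are left with
\begin{equation}
\label{eq:grad}
D_vh_1=\mu+\sum_{j:v\in P_j}\Gamma_z(z_j,w_j)\quad(v\in U),\qquad
D_{(i,b)}h_1=\partial_b\varphi(\zeta_i,\by_i).
\end{equation}
For a shared element, this adds up the effects of several peaks, and the result need not
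decrease with $\bx$. We therefore prescribe better marginal values $V_v$. For
$v\in\tilde B$ we keep $V_v=D_vh_1$. For $v\in U$, consider the random set
$J_v=\{j:v\in P_j,\ z_j\ge\delta_j\}$, and let $V_v$ be the expectation of
\begin{equation}
\label{eq:V}
\begin{cases}
\max\big\{\mu,\ \max_{j:v\in P_j}(\mu+w_j-\beta_j)\big\} & \mbox{if }J_v=\emptyset,\\
\mu+w_j-\beta_j & \mbox{if }J_v=\{j\},\\
-2\beta & \mbox{if }|J_v|\ge2.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:V}
The functions $d_v=V_v-D_vh_1$ are tame. At any point of $\mathcal R$ where $u$ is not
shared, $d_u$ vanishes in a neighborhood, and $D_uV_v\le O_\epsilon(\delta)$ for all $v$.
\end{lemma}

\begin{proof}
For $v\in\tilde B$ we have $d_v=0$, and the bound on $D_uV_v$ is part of
Lemma~\ref{lem:derivs}. Let $v\in U$.

Near a given point, the inactive peaks can be deleted from (\ref{eq:grad}) and
(\ref{eq:V}). Then $V_v$ is a function of $\mu$ and of $O_\delta(1)$ pairs $(z_j,w_j)$. It
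is affine in $\mu$, and in the other variables it is the convolution of a locally bounded
function with the smooth density of the thresholds. So its partial derivatives up to order
two are $O_\delta(1)$. The same is true of $D_vh_1$, and both functions are tame by
Lemma~\ref{lem:derivs}. If $v$ lies in no active peak, both equal $\mu$ near the point.
If it lies in exactly one active peak $j$, both equal $\mu+\Gamma_z(z_j,w_j)$.

Now view (\ref{eq:V}) as a function of the variables $z_j$, $\mu$ and $\mu+w_j$. Raising
$z_j$ can only enlarge $J_v$. This does not increase (\ref{eq:V}), since
$\mu+w_j-\beta_j\ge-2\beta$. In the variables $\mu$ and $\mu+w_j$, (\ref{eq:V}) is
nondecreasing and $1$-Lipschitz in the maximum norm. So the corresponding partial
derivatives of $V_v$ are nonnegative and sum to at most $1$. As $D_uz_j\ge0$, the chain
rule and Lemma~\ref{lem:derivs} give $D_uV_v\le O_\epsilon(\delta)$.
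\end{proof}

We add three corrections to $h_1$. The first installs the marginal values $V_v$. The
second takes care of pairs of shared elements. To define it, fix a smooth
$\alpha:\RR\to[0,1]$ that is $0$ below $\frac12$ and $1$ above $1$, and put
$$\alpha_j=\alpha(z_j/\delta)+\alpha(w_j/\beta),\qquad
\chi_u=\sum_{j<j':\,u\in P_j\cap P_{j'}}\alpha_j\alpha_{j'},\qquad
\Lambda=\frac1k\sum_{u\in U}x_u\chi_u.$$
The third absorbs the remaining errors by a concave quadratic, as in
\cite[Lemma 3.2]{V13}. With $|\by_i|$ denoting the sum of the coordinates of $\by_i$, let
$$Q(s,\by)=\Big(s+\frac1k\sum_i|\by_i|\Big)^2+\frac1k\sum_i|\by_i|^2,\qquad
Q_0=(2L+|B|)^2+|B|^2.$$
Then $D_uD_vQ\ge2\kappa_{uv}$, and $0\le Q\le Q_0$ on $\mathcal R$.

\begin{lemma}
\label{lem:h}
There is $K=O_\delta(1)$ such that
$$h=h_1+\frac1k\sum_{u\in U}x_ud_u-K\Lambda^2+\epsilon\Big(1-\frac Q{Q_0}\Big)+7\epsilon$$
satisfies $D_uD_vh\le0$ for all $u,v$, and $\Phi+\epsilon\le h\le\Phi+14\epsilon$,
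everywhere on $\mathcal R$.
\end{lemma}

\begin{proof}
Let $h_2=h_1+\frac1k\sum_ux_ud_u$. Near a given point, only $O_\delta(\eta k)$ of the tame
functions $d_u$ are nonzero. Hence $|h_2-h_1|=O_\delta(\eta)$ and
$$D_uD_vh_2=\big(D_uD_vh_1+D_ud_v+D_vd_u\big)+O_\delta(\eta\kappa_{uv}).$$
If $u$ is not shared, the expression in parentheses equals $D_uV_v\le O_\epsilon(\delta)$,
by Lemma~\ref{lem:V}. The case where $v$ is not shared is symmetric. If both are shared,
they lie in $U$, and the expression is at most some positive $K=O_\delta(1)$. This is our
choice of $K$.

By Lemma~\ref{lem:few}, only $O_\delta(1)$ of the $\alpha_j$ are nonzero near a given
point. So the $\chi_u$ are tame, and only $O_\delta(\eta k)$ of them are nonzero there. It
follows that $\Lambda=O_\delta(\eta)$, $D_u\Lambda=\chi_u+O_\delta(\eta)$ and
$D_uD_v\Lambda=O_\delta(\kappa_{uv})$. Consequently,
$$D_uD_v(\Lambda^2)=2\chi_u\chi_v+O_\delta(\eta\kappa_{uv}).$$
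We always have $\chi_u\ge0$, and $\chi_u\ge1$ if $u$ is shared. So in every case
$$D_uD_vh\le\big(O_\epsilon(\delta)+O_\delta(\eta)-2\epsilon/Q_0\big)\kappa_{uv}\le0.$$

To bound the values, note that
$$h_1-\Phi=-\E[\beta_1]\sum_jt_+(z_j)+\sum_jt_-(z_j)\big(w_j\rho'(w_j)-\rho(w_j)\big).$$
The first term has absolute value at most $2\beta s\le4\epsilon$. The second has at most
$M$ nonzero summands, each in $[0,4\delta\beta]$, so it is at most $\epsilon$. Finally,
$|h_2-h_1|+K\Lambda^2=O_\delta(\eta)\le\epsilon$. Thus
$|h_2-K\Lambda^2-\Phi|\le6\epsilon$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:objective}]
For $T\subseteq U$ with $|T|\le2Lk$ and $Y\subseteq\tilde B$, write
$h(T,Y)=h(\one_{T\cup Y})$. By Lemma~\ref{lem:h}, $h$ satisfies the submodular inequality
for $(T_1,Y_1)$ and $(T_2,Y_2)$ whenever $|T_1\cup T_2|\le2Lk$.

If $L\le s\le2L$, then $\zeta\ge2\cdot\one$ by (\ref{eq:lower}). In this range
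$\mu=w_j=0$, and $\Phi$ equals $\Phi_\infty(\by)=\frac1k\sum_iF(\one,\by_i)$. So $h$
depends on $\by$ only through $\Phi_\infty$ and $Q$. Define
$$h_\infty(Y)=\Phi_\infty(\one_Y)+\epsilon\big(1-Q(L,\one_Y)/Q_0\big).$$
We obtain two facts.
\begin{itemize}
\item[(a)] If $|T|=Lk$, then $h(T,Y)-h_\infty(Y)$ does not depend on $Y$. In particular,
$h_\infty$ is submodular.
\item[(b)] If $Lk\le|T|\le2Lk$, then
$h(T,Y)\ge\Phi_\infty(\one_Y)+\epsilon\ge h_\infty(Y)$.
\end{itemize}
For arbitrary $T\subseteq U$ and $Y\subseteq\tilde B$, let
$$\tilde f(T\cup Y)=\min\Big(\{h_\infty(Y)\}\cup
\{h(T',Y):T\subseteq T'\subseteq U,\ |T'|\le Lk\}\Big).$$
This function is nonnegative and nondecreasing on $U$. By (b),
$\tilde f(T\cup Y)\le h(T',Y)$ for all $T'\supseteq T$ with $|T'|\le2Lk$.

We check submodularity for $T_1\cup Y_1$ and $T_2\cup Y_2$. If both minima are attained by
$h_\infty$, we use the submodularity of $h_\infty$. If they are attained by sets $T_1'$
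and $T_2'$, we use that of $h$, since $|T_1'\cup T_2'|\le2Lk$. Suppose that the first is
attained by $T_1'$ and the second by $h_\infty$. Choose $T''\supseteq T_1'$ of size $Lk$,
and apply the submodular inequality for $h$ to $(T_1',Y_1)$ and $(T'',Y_2)$. By (a),
$$h(T_1',Y_1)+h_\infty(Y_2)\ge h_\infty(Y_1\cup Y_2)+h(T_1',Y_1\cap Y_2).$$
The two terms on the right are upper bounds for $\tilde f$ on the union and on the
intersection, respectively.

It remains to verify the two estimates.
\begin{enumerate}
\item Let $T'\supseteq P_j$ with $|T'| \le Lk$. Then $z_j=1$, so (\ref{eq:lower}) gives
$\zeta\ge(1-2\delta)\bc_j$ and $g(\zeta)\ge(1-\epsilon)\bc_j$. Since $F$ is Lipschitz and
nondecreasing on $A$,
$$h(T',Y_j)\ge\frac1k\sum_if(C_{j,i})-O(\epsilon)\ge\HIGH-O(\epsilon).$$
The same bound holds for $h_\infty(Y_j)$.
\item Here $s\le1$ and $t_+(z_j)=0$ for all $j$, so (\ref{eq:zeta}) gives
$g(\zeta)\le\zeta\le\bp+3\epsilon\one$. Each $\by_i$ is the indicator vector of a member
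of $\cF$. Therefore
$$\tilde f(T\cup Y)\le h(T,Y)\le\frac1k\sum_iF(\bp,\by_i)+O(\epsilon)
\le\LOW+O(\epsilon).$$
\end{enumerate}
\end{proof}

\section{An algorithm for split instances}
\label{sec:alg}

For $\bp\in[0,1]^A$, define
$$\Psi(\bp)=\max\big\{\E[f(C)]:\ C\cap B\in\cF,\ \E[\one_{C\cap A}]=\bp\big\},$$
where the maximum is over random sets $C$. This is a version of the concave extension used
in \cite{CCPV07}. It is nonnegative, concave and piecewise linear, and it can be evaluated
without any queries. Its maximum over the matroid polytope $P(\cM)$ is at least $OPT$.

\medskip
\noindent{\bf Algorithm.}
\begin{enumerate}
\item Find $\bp\in P(\cM)$ with $\Psi(\bp)\ge(1-\epsilon)\max_{P(\cM)}\Psi$.
\item By exhaustive search, find $Y\in\cF$ maximizing $F(\bp,\one_Y)$.
\item Round $\bp$ to an independent set by pipage rounding, extend this set to a base $T$,
and return $T\cup Y$.
\end{enumerate}

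\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For the first step, fix the coordinates of loops to zero and let $n$ be the number of
remaining coordinates. We run the ellipsoid method. A center outside $P(\cM)$ is cut off
by a violated constraint, which can be found with polynomially many independence queries
\cite{Cun84}. At a center in $P(\cM)$ we cut by a supergradient of $\Psi$. If $\bp^*$ is a
maximizer, then $\Psi\ge(1-\epsilon)\Psi(\bp^*)$ on the set
$(1-\epsilon)\bp^*+\epsilon P(\cM)$, which has volume at least $\epsilon^n/n!$. No point of
this set is removed until a feasible center of at least this value is found. This must
happen within $\mathrm{poly}(n,\log\frac1\epsilon)$ steps, and we keep the best feasible
center.

By the definition of the partial gap, $F(\bp,\one_Y)\ge\gamma(f,\cF)\Psi(\bp)$. Extended
pipage rounding \cite[Lemma B.3]{V13} uses polynomially many queries to turn a point of
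$P(\cM)$ into a random independent set whose expected value, for a nonnegative submodular
function, is at least the multilinear extension at that point. We apply it to
$f(\,\cdot\cup Y)$. Extending the result to a base loses nothing, so
$\E[f(T\cup Y)]\ge(1-\epsilon)\gamma(f,\cF)\,OPT$.
\end{proof}

The positive parts of Theorems~\ref{thm:indep} and~\ref{thm:bases} now follow from the
next lemma, with $t=0$ and $t=1/\nu$, respectively.

\begin{lemma}
Suppose that some random member of $\cF$ contains each element with probability at most
$t<1$. Then $\gamma(f,\cF)\ge\frac{1-t}{2-t}$.
\end{lemma}

\begin{proof}
Fix $C$, and let $\LOW=\max_{Y\in\cF}F(\bp,\one_Y)$. Let $R\subseteq A$ contain each $a$
with probability $p_a$, independently of each other and of $C$. Since $f$ is submodular
and nondecreasing on $A$,
$$f(C)\le f(C\cup R)\le f\big(R\cup(C\cap B)\big)+\sum_{a\in C\cap A}f_{R-a}(a).$$
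The first term has expectation at most $\LOW$. The sum has expectation
$\sum_ap_a\partial_aF(\bp,0)$, which is at most $F(\bp,0)$ because $F$ is nonnegative and
concave along nonnegative directions.

For a nonnegative submodular function $H$ and a random set $Y$ with marginals at most $t$,
we have $\E[H(Y)]\ge(1-t)H(\emptyset)$ \cite[Lemma 2.2]{BFNS14}. Taking
$H(Y)=F(\bp,\one_Y)$ gives $F(\bp,0)\le\LOW/(1-t)$. Hence
$\E[f(C)]\le(1+\frac1{1-t})\LOW$.
\end{proof}

\section{Hardness for invariant constraints}
\label{sec:erratum}

We return to the value oracle model. Let $f:2^X\to\RR_+$ and $\cF\subseteq2^X$ be
invariant under $\cG$. Let $P(\cF)$ be the convex hull of the feasible indicator vectors,
and let $\bar\bx=\E_{\sigma\in\cG}[\sigma(\bx)]$. The symmetry gap is
$\gamma=\overline{OPT}/OPT$, where $OPT$ and $\overline{OPT}$ are the maxima of $F(\bx)$
and $F(\bar\bx)$ over $P(\cF)$. For $S\subseteq[n]\times X$, put
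$\xi^0_j(S)=\frac1n|\{i:(i,j)\in S\}|$. The refinement of $\cF$ is
$\tilde\cF=\{S:\xi^0(S)\in P(\cF)\}$.

We need the following consequence of \cite[Lemmas 3.1 and 3.2]{V13}, which do not involve
the constraint. For every $\epsilon>0$ there are $\delta>0$ and
$\hat F:[0,1]^X\to\RR_+$ such that $|\hat F-F|\le\epsilon$, and
$\hat F(\bx)=\hat F(\bar\bx)$ whenever $\|\bx-\bar\bx\|_2^2\le\delta$. Moreover,
$\hat F(\xi^0(S))$ and $\hat F(\overline{\xi^0(S)})$ are submodular functions of $S$, and
they are monotone if $f$ is.

The proof in \cite{V13} shuffles the objective and the constraint together, and needs
strong symmetry to ensure that the constraint does not reveal the shuffle. We shuffle the
objective only.

\begin{proof}[Proof of Theorem~\ref{thm:erratum}]
Choose $\sigma_1,\dots,\sigma_n\in\cG$ independently and uniformly, and define
$$\xi_j(S)=\frac1n|\{i:(i,\sigma_i(j))\in S\}|,\qquad \hat f(S)=\hat F(\xi(S)),\qquad
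\hat g(S)=\hat F\big(\overline{\xi^0(S)}\big).$$
Both functions are submodular (and monotone if $f$ is), since the $\sigma_i$ only rename
elements. Neither $\hat g$ nor $\tilde\cF$ depends on the $\sigma_i$, and
$\hat g\le\overline{OPT}+\epsilon$ on $\tilde\cF$.

For a fixed $S$ we have $\E[\xi(S)]=\overline{\xi(S)}=\overline{\xi^0(S)}$. By Hoeffding's
inequality, $\Pr[\hat f(S)\ne\hat g(S)]\le2|X|e^{-2n\delta/|X|}$. Apply this to the
queries and the output of an algorithm running on $\hat g$. If it makes $e^{o(n)}$
queries, then with probability $1-o(1)$ it has the same run on $\hat f$, and its output
has $\hat f$-value at most $\overline{OPT}+\epsilon$.

For large $n$, choose $S_1,\dots,S_n\in\cF$ with
$F(\frac1n\sum_i\one_{S_i})\ge OPT-\epsilon$, and let
$S^*=\bigcup_i\{i\}\times\sigma_i(S_i)$. Then $\xi(S^*)=\frac1n\sum_i\one_{S_i}$, so
$\hat f(S^*)\ge OPT-2\epsilon$. By invariance, every $\sigma_i(S_i)$ belongs to $\cF$.
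Hence $\xi^0(S^*)=\frac1n\sum_i\one_{\sigma_i(S_i)}\in P(\cF)$, and $S^*$ is feasible for
the unshuffled constraint. So for some choice of the $\sigma_i$, the approximation factor
is at most $(\overline{OPT}+\epsilon)/(OPT-2\epsilon)+o(1)$. Letting $\epsilon$ be small
proves the theorem.
\end{proof}

\end{document}
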